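# AN APPROXIMATION SCHEME for the ORTHOGONAL RELAXATION of the QUADRATIC ASSIGNMENT PROBLEM with a LOW RANK LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the minimization of $\operatorname{tr}(AXBX^\top+2CX^\top)$, with $A,B$ symmetric, over orthogonal matrices and over contractions. Karisch, Rendl and Wolkowicz bounded the optimal value using a full rank factorization of $C$, with no guarantee on the gap. Chen and Xia recently showed that the orthogonal problem is NP-hard when $C$ has rank one. For rational data of size $L$ and $\operatorname{rank}C\le r$, we close the gap to $\varepsilon(\|A\|\|B\|+\|C\|)$, in spectral norms, in deterministic time $2^{O(r^2\log^9(2r/\varepsilon))}L^{O(1)}$. Under the Exponential Time Hypothesis, the dependence on $1/\varepsilon$ cannot be made polynomial, even for $r=3$. The algorithm rests on a new necessary condition for global optimality.

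**CONTENTS**

1. Introduction
2. Preliminary Notations and Motivation
3. Optimality Conditions
4. Bounds of Prescribed Accuracy
5. A Lower Bound on the Running Time

## 1. Introduction

Let $A,B,C$ be real $n\times n$ matrices, with $A$ and $B$ symmetric. This paper is about the problem

$$(EP)\qquad \min\ f(X)=\operatorname{tr}(AXBX^\top+2CX^\top)\quad\text{s.t.}\quad XX^\top=I,$$

and the problem (P) in which the constraint is weakened to $XX^\top\preceq I$. Karisch, Rendl and Wolkowicz [10] introduced them as matrix versions of the trust region subproblem and as relaxations of the quadratic assignment problem (QAP). They left the efficient solution of (EP) open. The case of small rank of $C$ is of special interest, because projecting a purely quadratic QAP produces a linear term of rank at most one.

The bounding theorem of [10], Theorem 4.1 there, borders $A$ and $B$ with the factors of $C$ and obtains a lower bound from an eigenvalue problem. It does not say how far that bound is from the optimum. We replace it by lower and upper bounds whose gap is prescribed. Put

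$$\mu=\|A\|\,\|B\|+\|C\|,$$

where all norms are spectral. Suppose that the data are rational, of binary size $L$, and that $\operatorname{rank}C\le r$. Our main result, Theorem 4.1, computes a feasible point and a lower bound that differ in value by at most $\varepsilon\mu$, in time

$$2^{O(r^2\log^9(2r/\varepsilon))}\,L^{O(1)}.$$

The error is additive and carries no factor depending on $n$. No assumption is made on the ranks or spectra of $A$ and $B$. For fixed $r$, the time is polynomial in $L$ and quasi-polynomial in $1/\varepsilon$.

This form of the running time is necessary under the Exponential Time Hypothesis (ETH). By Theorem 5.1, already for $r=3$ the exponent $9$ cannot then be replaced by any number below $2$.

Section 2 fixes notation and reviews earlier work. Section 3 shows that the off-diagonal blocks of a global minimizer have rapidly decaying singular values wherever both spectra have a gap. Section 4 turns this into an algorithm, and Section 5 proves the lower bound on the running time.

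## 2. Preliminary Notations and Motivation

### 2.1. Notations

We write $\mathcal O_n$ for the orthogonal group, $\|\cdot\|_F$ for the Frobenius norm, $u$ for the vector of ones, and $[A,Y]=AY-YA$. Logarithms are to base $2$. The constants $c_0,c_1,c_2,c_3\ge1$, and those implied by $O(\cdot)$, are absolute.

Let $P_k$ be the projection onto the first $k$ coordinates. For $X\in\mathcal O_n$, let $X^{[k]}$ be its upper right $k\times(n-k)$ block. This block and the lower left block have the same nonzero singular values, because both are determined in the same way by the singular values of the leading $k\times k$ block. The *width* of $X$ is $\max_k\operatorname{rank}X^{[k]}$. It is also known as the quasiseparable rank.

### 2.2. A Survey on Bounds and Complexity

For $C=0$, the optimal value of (EP) is the minimal scalar product $\langle\lambda(A),\lambda(B)\rangle_-$ of the two spectra [7]. For $C=ab^\top$, with $a,b\in\Re^{n\times r}$, Theorem 4.1 of [10] gives the lower bound

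$$\left\langle\lambda\begin{pmatrix}\Gamma_1&a^\top\\a&A\end{pmatrix},\ \lambda\begin{pmatrix}\Gamma_2&b^\top\\b&B\end{pmatrix}\right\rangle_--\operatorname{tr}\Gamma_1\Gamma_2$$

for any symmetric $\Gamma_1,\Gamma_2$ of order $r$. The experiments in [10], with $r\le4$, leave gaps of about 1% to 10%.

Strong duality was later established for the homogeneous versions of (EP) and (P) [2, 3], but it does not survive a linear term [19]. Semidefinite relaxations give logarithmic or constant factor guarantees for related maximization problems [12, 13, 16]. Tang, Khoo, Lai and Lim [18] prove that the Shor relaxation is exact when the smallest singular value of the linear term dominates the quadratic term. Their condition excludes a singular $C$.

On the negative side, Shu [15] proved that the unbalanced Procrustes problem, a special case of (EP), is NP-hard. Chen and Xia [5] proved that (EP) is NP-hard for $\operatorname{rank}C=1$. Their reduction uses exponentially large numbers, and they leave strong NP-hardness open. We know of no earlier approximation scheme for general $A,B$ and fixed rank of $C$, even rank one.

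Several of our tools have precedents. Rational approximation is a standard way to bound singular values under displacement structure [4, 11]. Factoring rank structured unitary matrices into small factors is classical; see [6]. Dynamic programming along a chain of small factors was used for matrix product states in [1, 14]. Assigning a prime to each Boolean variable is an old device; see Plaisted's work, e.g., *Theoret. Comput. Sci.* **31** (1984), 125–138. The reduction in [5] also passes, as ours does, through a sign problem with inverse square interactions.

### 2.3. A Normal Form

Call an instance *normal* if

- $A=\operatorname{diag}(\alpha)$ and $B=\operatorname{diag}(\beta)$, where $\alpha,\beta$ are nondecreasing vectors with entries in $[0,1]$;
- $C=UV^\top$, where $U,V\in\Re^{n\times r}$, $1\le r\le n$, and $\|U\|,\|V\|\le1$.

The objective of a normal instance is

$$F(X)=\operatorname{tr}AB-\operatorname{tr}AXBX^\top+2\operatorname{tr}CX^\top,$$

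and $F^*$ is its minimum over $\mathcal O_n$. Section 4.4 reduces (EP) and (P) to this form. We will use two crude estimates:

$$|F(X)-F(X')|\le4n\|X-X'\|\qquad(X,X'\in\mathcal O_n),\tag{2.1}$$

$$|F(X)-F'(X)|\le6n\delta.\tag{2.2}$$

In (2.2), $F'$ comes from changing each of $A,B,C$ by at most $\delta$ in norm, with all norms staying at most $1$. For matrices of small width the factor $n$ can be avoided.

**LEMMA 2.1.** *Let $F,F'$ belong to normal instances with the same $C$ and with $\|\alpha-\alpha'\|_\infty,\|\beta-\beta'\|_\infty\le\delta$. If $X\in\mathcal O_n$ has width at most $\rho$, then $|F(X)-F'(X)|\le4\rho\delta$.*

**Proof.** Put $\Delta=I-(X_{ij}^2)$. The quadratic part of $F$ is $\alpha^\top\Delta\beta$, and $\Delta u=\Delta^\top u=0$. For $y_k=(I-P_k)u$ we have

$$\|\Delta y_k\|_1=\|\Delta^\top y_k\|_1=2\|X^{[k]}\|_F^2\le2\rho.$$

Since $\beta=\beta_1u+\sum_k(\beta_{k+1}-\beta_k)y_k$, it follows that $\|\Delta\beta\|_1\le2\rho$. Similarly $\|\Delta^\top\alpha'\|_1\le2\rho$. Now use $F(X)-F'(X)=(\alpha-\alpha')^\top\Delta\beta+\alpha'^\top\Delta(\beta-\beta')$. □

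## 3. Optimality Conditions

Throughout this section the instance is normal.

### 3.1. First and Second Order Conditions

**LEMMA 3.1.** *Let $X$ be a global minimizer of $F$, and put $Y=XBX^\top$. Then:*

*a) $\operatorname{rank}[A,Y]\le2r$;*

*b) $h^\top AYh\ge(h^\top Ah)(h^\top Yh)$ for every unit vector $h$ with $U^\top h=0$.*

**Proof.** For skew-symmetric $\Omega$, the derivative of $F(e^{s\Omega}X)$ at $s=0$ is $\operatorname{tr}\Omega([A,Y]-2CX^\top)$. It vanishes for all such $\Omega$, so $[A,Y]=CX^\top-XC^\top$. This gives a).

The reflection $R=I-2hh^\top$ satisfies $RC=C$, so it does not change the linear term. Hence

$$0\le F(RX)-F(X)=4\big(h^\top AYh-(h^\top Ah)(h^\top Yh)\big).\qquad\square$$

### 3.2. The Off-Diagonal Blocks of a Minimizer

The *degree* of a rational function is the larger of the degrees of its numerator and denominator. Stahl [17] proved that, for $0<\theta<1$, the best uniform error for $x^\theta$ on $[0,1]$ by rational functions of degree at most $m$ is asymptotic to $4^{1+\theta}\sin(\pi\theta)\,e^{-2\pi\sqrt{\theta m}}$.

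**LEMMA 3.2.** *Let $0<\gamma,\eta\le1$. Let $A,Y$ be symmetric, with eigenvalues in $J=\{x:\gamma/2\le|x|\le1\}$ and $\operatorname{rank}[A,Y]\le2r$. Let each of $\varphi,\psi$ be one of the functions $\operatorname{sign}x$, $|x|$, $|x|^{1/2}$. Then $[\varphi(A),\psi(Y)]$ is within $\eta$ in norm of a matrix of rank $O(r\log^4(2/\gamma\eta))$.*

**Proof.** Apply Stahl's theorem with $\theta=1/2$ and $\theta=1/4$, and substitute $x^2$ for $x$. Divide an approximant of $|x|$ by $x$ to approximate $\operatorname{sign}x$. This gives rational functions $\tilde\varphi,\tilde\psi$ of degree at most $m=O(\log^2(2/\gamma\eta))$ that are within $\eta/8$ of $\varphi,\psi$ on $J$. Replacing $\varphi,\psi$ by them changes the commutator by at most $\eta$.

Write $\tilde\varphi=p_1/p_2$. The polynomial $(p_1(x)p_2(y)-p_1(y)p_2(x))/(x-y)$ has degree below $m$ in $x$. Therefore

$$\tilde\varphi(x)-\tilde\varphi(y)=(x-y)\sum_{l=1}^m g_l(x)h_l(y)$$

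on $J\times J$, for suitable functions $g_l,h_l$. In an eigenbasis of $A$ this reads $[\tilde\varphi(A),Z]=\sum_lg_l(A)[A,Z]h_l(A)$, for every matrix $Z$. So applying $\tilde\varphi$ multiplies the rank of a commutator by at most $m$. The same holds for $\tilde\psi$, and $\operatorname{rank}[\tilde\varphi(A),\tilde\psi(Y)]\le2rm^2$. □

**THEOREM 3.1.** *Let $0<\gamma,\tau\le1$, and suppose that $\alpha_{k+1}-\alpha_k\ge\gamma$ and $\beta_{k+1}-\beta_k\ge\gamma$. If $X$ is a global minimizer of $F$, then at most $c_0\,r\log^4(2/\gamma\tau)$ singular values of $X^{[k]}$ exceed $\tau$.*

**Proof.** Subtract $(\alpha_k+\alpha_{k+1})I/2$ from $A$ and $(\beta_k+\beta_{k+1})I/2$ from $B$. This changes neither $F$ nor the validity of Lemma 3.1. It places the eigenvalues of $A$ and $Y=XBX^\top$ in the set $J$ of Lemma 3.2. Put

$$P=P_k,\qquad Q=XPX^\top,\qquad S=\operatorname{sign}A=I-2P,\qquad T=\operatorname{sign}Y=I-2Q.$$

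The matrix $(P-Q)^2$ commutes with $P$ and $Q$. Let $\mathcal E$ be the sum of its eigenspaces for eigenvalues greater than $\tau^2$. Then $\mathcal E$ is invariant under $S$ and $T$, and

$$\|(S-T)x\|\ge2\tau\|x\|\qquad(x\in\mathcal E).\tag{3.1}$$

On the range of $P$, the matrix $(P-Q)^2$ equals $P(I-Q)P$, which is the Gram matrix of the rows of $X^{[k]}$. On the kernel of $P$ it is the Gram matrix of the rows of the lower left block. So if $s$ singular values of $X^{[k]}$ exceed $\tau$, then $\mathcal E\cap\operatorname{range}P$ and $\mathcal E\cap\ker P$ both have dimension $s$.

Let $D=|A|^{1/2}$ and $\eta=\gamma^2\tau/8$. By Lemmas 3.1 a) and 3.2, there is a subspace $\mathcal N$ of codimension at most $c_0r\log^4(2/\gamma\tau)$ on which

$$U^\top h=0,\qquad\|[S,T]h\|\le\eta\|h\|,\qquad\|[D,|Y|]Sh\|\le\eta\|h\|.$$

Suppose that $s$ exceeds this codimension. Then $\mathcal E\cap\mathcal N$ contains a nonzero vector in the range of $P$, where $A$ is negative definite. It also contains one in the kernel of $P$, where $A$ is positive definite. Hence it contains a unit vector $h$ with $h^\top Ah=0$. Lemma 3.1 b) gives $h^\top AYh\ge0$.

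On the other hand, $(S-T)(S+T)=[S,T]$ and $(S+T)h\in\mathcal E$. So (3.1) gives $\|(S+T)h\|\le\eta/2\tau$. With the unit vector $g=Sh$ we obtain

$$h^\top AYh=g^\top|A||Y|Th\le-g^\top|A||Y|g+\frac\eta{2\tau}.$$

Moreover $|A||Y|=D|Y|D+D[D,|Y|]$ and $D|Y|D\succeq(\gamma^2/4)I$. Thus

$$h^\top AYh\le-\frac{\gamma^2}4+\eta+\frac\eta{2\tau}<0,$$

a contradiction. □

## 4. Bounds of Prescribed Accuracy

In Sections 4.1–4.3 the instance is again normal.

### 4.1. Hessenberg Factors

Let $0\le q<n$. A matrix $W$ is *$q$-Hessenberg* if $W_{ij}=0$ whenever $i>j+q$.

**LEMMA 4.1.** *a) An orthogonal $W$ is $q$-Hessenberg if and only if $W=G_1\cdots G_{n-q}$, where each $G_j$ is orthogonal and acts only on the coordinates $j,\dots,j+q$.*

*b) If $W,Z$ are orthogonal and $q$-Hessenberg, then $WZ^\top$ has width at most $q$.*

**Proof.** a) In such a product, the factors $G_j$ with $j>i$ fix the $i$-th unit vector. The other factors act on the first $i+q$ coordinates. So the product is $q$-Hessenberg. Conversely, choose $G_1$ with the same first column as $W$. Then $G_1^\top W=1\oplus W'$ with $W'$ again $q$-Hessenberg, and induction applies.

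b) Let $X=WZ^\top$ and $k>q$. The first $k-q$ columns of $W$ lie in the range of $P_k$. Their images under $X^\top$ are columns of $Z$ and lie there too. Hence $\operatorname{rank}X^{[k]}\le q$. For $k\le q$ this bound is trivial. □

For $0<\delta\le1/2$ define

$$q(n,\delta)=\lceil c_1r\log^4(n/\delta)\rceil.$$

**LEMMA 4.2.** *For a suitable $c_1$ and $q=\min\{n-1,q(n,\delta)\}$, there are orthogonal $q$-Hessenberg matrices $W,Z$ with $F(WZ^\top)\le F^*+\delta$.*

**Proof.** The case $q=n-1$ is trivial. Otherwise put $\gamma=\delta/(24n^2)$ and $\tau=\delta/(56n^{3/2})$. Replace $\alpha_i$ by $(1-n\gamma)\alpha_i+i\gamma$, and treat $\beta_i$ likewise. The new instance is normal, and all its gaps are at least $\gamma$. Let $X$ be one of its minimizers. By (2.2), $F(X)\le F^*+\delta/2$. By Theorem 3.1, for $c_1$ large, every $X^{[k]}$ has at most $q$ singular values above $\tau$.

We choose the columns $w_i$ of $W$ in order. Suppose $k=i+q<n$. The range of $P_k$ contains a subspace of dimension at least $k-q=i$ on which $\|(I-P_k)X^\top w\|\le\tau\|w\|$. Take $w_i$ to be a unit vector in this subspace that is orthogonal to $w_1,\dots,w_{i-1}$. Complete these vectors to an orthonormal basis arbitrarily. Then $W$ is $q$-Hessenberg, and $X^\top W$ is within $\sqrt n\tau$, in Frobenius norm, of a $q$-Hessenberg matrix $Z_0$.

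Write $Z_0=ZR$, with $Z$ orthogonal and $R$ upper triangular with positive diagonal. Then $Z=Z_0R^{-1}$ is $q$-Hessenberg. We have $\|R^{-1}\|\le2$ and $\|R^\top R-I\|_F\le3\sqrt n\tau$. Since $R^{-\top}$ is lower triangular and $|R_{ii}-1|\le|R_{ii}-R_{ii}^{-1}|$,

$$\|R-I\|_F\le\|R-R^{-\top}\|_F=\|R^{-\top}(R^\top R-I)\|_F\le6\sqrt n\tau.$$

Therefore $\|WZ^\top-X\|=\|Z-X^\top W\|\le7\sqrt n\tau=\delta/8n$. Now apply (2.1). □

### 4.2. Dynamic Programming

**LEMMA 4.3.** *For a rational normal instance and $0<\delta\le1/2$, one can compute a rational $X\in\mathcal O_n$ of width at most $q(n,\delta)$ with $F(X)\le F^*+2\delta$. The time is $2^{O(r^2\log^9(n/\delta))}$ times a polynomial in the input size.*

**Proof.** Take $q$ as in Lemma 4.2, so that $r\le q+1\le n$. By Lemmas 4.1 and 4.2, it suffices to minimize $F(WZ^\top)$ to within $\delta$ over the products

$$W=G_1\cdots G_{n-q},\qquad Z=H_1\cdots H_{n-q}.$$

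*The states.* Let $W_j=G_1\cdots G_{j-1}$ and $Z_j=H_1\cdots H_{j-1}$, and put

$$A_j=W_j^\top AW_j,\quad B_j=Z_j^\top BZ_j,\quad U_j=W_j^\top U,\quad V_j=Z_j^\top V.$$

Then

$$F(W_jZ_j^\top)=\operatorname{tr}AB-\operatorname{tr}A_jB_j+2\operatorname{tr}U_jV_j^\top.$$

Let $\mathcal I=\{j,\dots,j+q\}$ and $\mathcal J=\{1,\dots,j-1\}$. The state before step $j$ is $\sigma=(a,b,M,\bar u,\bar v)$, where

$$a=A_j[\mathcal I,\mathcal I],\quad b=B_j[\mathcal I,\mathcal I],\quad M=A_j[\mathcal I,\mathcal J]\,B_j[\mathcal J,\mathcal I],$$

and $\bar u,\bar v$ consist of the rows of $U_j,V_j$ indexed by $\mathcal I$. All five matrices have norm at most $1$. The coordinates after $\mathcal I$ have not yet been touched, so $A_j$ and $B_j$ have no off-diagonal entries in those rows.

Let $G,H\in\mathcal O_{q+1}$ be the active blocks of $G_j,H_j$. Put

$$\sigma'=(a',b',M',\bar u',\bar v')=(G^\top aG,\ H^\top bH,\ G^\top MH,\ G^\top\bar u,\ H^\top\bar v).$$

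Step $j$ changes the objective by $\Psi(\sigma')-\Psi(\sigma)$, where

$$\Psi(\sigma)=-\operatorname{tr}ab-2\operatorname{tr}M+2\operatorname{tr}\bar u\bar v^\top.$$

Let $e_1,e$ be the first and last unit vectors of $\Re^{q+1}$. Let $S$ be the matrix that deletes the first coordinate and appends a zero. For $j<n-q$, with $l=j+q+1$, the next state is

$$\begin{aligned}
a^+&=Sa'S^\top+\alpha_lee^\top,& b^+&=Sb'S^\top+\beta_lee^\top,\\
\bar u^+&=S\bar u'+eU_{l,\cdot},& \bar v^+&=S\bar v'+eV_{l,\cdot},\\
M^+&=S(M'+a'e_1e_1^\top b')S^\top.
\end{aligned}\tag{4.1}$$

Thus both the cost of a step and the next state are determined by $j,\sigma,G,H$.

*Discretization.* Let $\theta$ be a sufficiently small constant multiple of $\delta/n^4$. Every element of $\mathcal O_{q+1}$ is a product of at most $q+1$ reflections. Rounding their normal vectors to a grid gives a $\theta$-dense set of $(n/\delta)^{O((q+1)^2)}$ rational orthogonal matrices. By (2.1), restricting all the $G,H$ to this set costs $O(n^2\theta)$.

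We also round the entries of the initial state, and of each new state, to multiples of $\theta/n$. One rounding changes each of the five matrices by at most $\theta$ in norm. Fix any sequence of factors, and compare the rounded recursion with the exact one. By (4.1), the errors in $a,b,\bar u,\bar v$ stay below $n\theta$. The error in $M$ therefore grows by at most $4n\theta$ per step, and stays below $4n^2\theta$. The total cost is consequently computed with error $O(n^4\theta)$.

In particular, all reachable rounded states are bounded by $2$ in norm. There are at most $(n/\delta)^{O((q+1)^2)}$ of them at each step. A shortest path computation, in exact rational arithmetic, finds the best sequence of factors for the rounded recursion. Its true cost is within $O(n^4\theta)\le\delta$ of the minimum over all products. Finally, $(q+1)^2\log(n/\delta)=O(r^2\log^9(n/\delta))$. □

### 4.3. Removing the Dependence on the Order

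For an integer $t\ge1$, round the entries of $\alpha,\beta$ down to multiples of $2^{-t}$. Denote the resulting objective by $F_t$ and its minimum by $F_t^*$. The indices split into at most $2^{t+2}$ intervals, called *blocks*, on which both rounded vectors are constant. Let $\mathcal H_j$ be the coordinate subspace of the $j$-th block.

For $p\ge2r$, choose a subspace $\mathcal K_j\subseteq\mathcal H_j$ of dimension $\min\{p,\dim\mathcal H_j\}$ that contains the projections onto $\mathcal H_j$ of all columns of $U$ and $V$. Make these choices nested in $p$, and put $\mathcal K=\bigoplus_j\mathcal K_j$.

Restrict $F_t$ to the orthogonal matrices that are the identity on $\mathcal K^\perp$. In orthonormal bases of $\mathcal K_1,\mathcal K_2,\dots$, taken in this order, the restriction is a normal instance of order at most $2^{t+2}p$. We call it the *reduced instance* and denote its minimum by $F_t^*(p)$. Clearly $F_t^*(p)=F_t^*$ for $p\ge n$.

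Suppose that a solution of the reduced instance has width at most $\rho$, and let $X$ be its extension by the identity. Then

$$\operatorname{rank}X^{[k]}\le\rho\ \text{ at block boundaries},\qquad\operatorname{rank}X^{[k]}\le\rho+p\ \text{ for all }k.\tag{4.2}$$

The first statement holds because the change of basis respects the blocks. For the second, let $k$ lie in block $j$. The rows of $X^{[k]}$ from earlier blocks have rank at most $\rho$. Those from block $j$ have rank at most $p$, because $X-I$ has its range in $\mathcal K$.

**LEMMA 4.4.** *Suppose that $X\in\mathcal O_n$ satisfies $\operatorname{rank}X^{[k]}\le\rho$ at every block boundary $k$. If $p\ge2\rho+2r$, then $F_t^*(p)\le F_t(X)$.*

**Proof.** Let $\mathcal L_j$ be the orthogonal complement of $\mathcal K_j$ in $\mathcal H_j$. The subspace

$$\{x\in\mathcal H_j:\ Xx\in\mathcal H_j,\ V^\top x=0,\ U^\top Xx=0\}$$

has codimension at most $2\rho+2r$ in $\mathcal H_j$. So it contains a subspace $\mathcal R_j$ with $\dim\mathcal R_j=\dim\mathcal L_j$.

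Both $\mathcal L_j$ and $\mathcal R_j$ lie in $\mathcal H_j\cap\ker V^\top$. Choose an orthogonal map $T_j$ of $\mathcal H_j$ that acts only on this intersection and takes $\mathcal L_j$ onto $\mathcal R_j$. Then $XT_j$ maps $\mathcal L_j$ isometrically into $\mathcal H_j\cap\ker U^\top$, which also contains $\mathcal L_j$. Choose an orthogonal map $S_j$ of $\mathcal H_j$, acting only on the latter intersection, such that $S_jXT_j$ is the identity on $\mathcal L_j$.

The matrices $S=\bigoplus S_j$ and $T=\bigoplus T_j$ commute with the rounded $A$ and $B$. They also satisfy $S^\top U=U$ and $TV=V$. Hence $F_t(SXT)=F_t(X)$, and $SXT$ is the identity on $\mathcal K^\perp$. □

Put

$$p_t=\lceil c_2r(t+\log2r)^4\rceil,\qquad n_t=2^{t+2}p_t.$$

**LEMMA 4.5.** *For a suitable $c_2$ the following holds. Take a solution of the reduced instance for $p=p_t$ that has width at most $q(n_t,2^{-t})$ and value at most $F_t^*(p_t)+2\cdot2^{-t}$. Then its extension $X_t$ by the identity satisfies*

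$$F(X_t)\le F^*+O(p_t2^{-t}).$$

**Proof.** We have $q(2^{t+3}p,2^{-t}/p)=O(r(t+\log p)^4)$. The function $(t+\log p)^4/p$ decreases once $p$ exceeds an absolute constant. Also $\log p_t\le\log(2c_2)+5(t+\log2r)$. So for $c_2$ large,

$$p\ge2q(2^{t+3}p,2^{-t}/p)+2r\qquad\text{for all }p\ge p_t.\tag{4.3}$$

Apply Lemmas 4.2 and 4.1 b) to the reduced instance for $2p$, with $\delta=2^{-t}/p$. By (4.2), (4.3) and Lemma 4.4,

$$F_t^*(p)\le F_t^*(2p)+2^{-t}/p.$$

Summing over $p=p_t,2p_t,4p_t,\dots$ gives $F_t^*(p_t)\le F_t^*+2^{-t}$. Together with (4.2) and (4.3), this shows that

$$F_t(X_t)\le F_t^*+3\cdot2^{-t},\qquad X_t\text{ has width at most }2p_t.\tag{4.4}$$

By Lemma 4.2, a matrix $X_s$ satisfying (4.4) exists at every level $s$. The roundings at levels $s-1$ and $s$ differ by at most $2^{-s}$. So Lemma 2.1 gives

$$F_{s-1}^*\le F_{s-1}(X_s)\le F_s(X_s)+8p_s2^{-s}\le F_s^*+11p_s2^{-s}.$$

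In the same way $F(X_t)\le F_t^*+11p_t2^{-t}$. Since $F_s^*\to F^*$ by (2.2), we conclude that

$$F(X_t)\le F^*+11\sum_{s\ge t}p_s2^{-s}=F^*+O(p_t2^{-t}).\qquad\square$$

### 4.4. The Main Result

**THEOREM 4.1.** *Let $A,B,C$ be rational matrices of total binary size $L$, with $A,B$ symmetric and $\operatorname{rank}C\le r$, where $1\le r\le n$. Let $0<\varepsilon\le1/2$, and let $f^*$ be the optimal value of (EP). A deterministic algorithm computes a rational feasible matrix $X$ and a rational number $\ell$ with*

$$\ell\le f^*\le f(X)\le\ell+\varepsilon\,(\|A\|\|B\|+\|C\|)$$

*in time $2^{O(r^2\log^9(2r/\varepsilon))}L^{O(1)}$. The same holds for (P).*

**Proof.** The feasible points of (P) are exactly the leading $n\times n$ blocks of the matrices in $\mathcal O_{2n}$. So (P) is (EP) with data $A\oplus0$, $B\oplus0$, $C\oplus0$, and it suffices to treat (EP). We may assume $\mu>0$. It is enough to obtain the error $O(\varepsilon\mu)$ with a known constant. We then rescale $\varepsilon$, and obtain $\ell$ by subtracting the error bound from $f(X)$.

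*Scaling.* Choose rationals $\bar a\ge\|A\|$, $\bar b\ge\|B\|$ and $\bar\mu\ge\bar a\bar b+\|C\|$, each within a factor $2$ of the right-hand side. Put

$$A'=\frac{\bar b}{2\bar\mu}(A+\bar aI),\qquad B'=\frac{\bar bI-B}{2\bar b},\qquad C'=\frac C{4\bar\mu}.$$

If $A$ or $B$ vanishes, take $A'=B'=0$. Then $0\preceq A',B'\preceq I$ and $\|C'\|\le1$. On $\mathcal O_n$, the function $f/4\bar\mu$ differs by a constant from $-\operatorname{tr}A'XB'X^\top+2\operatorname{tr}C'X^\top$.

*Rational bases.* We use Jacobi's method with rational approximations of the rotations. It diagonalizes a rational symmetric matrix to accuracy $\delta$, by a rational orthogonal matrix, in time polynomial in the input size and $\log(1/\delta)$. Apply it to $NN^\top$, where $N$ has rank at most $s$. This yields a rational orthogonal $Q$ such that all but $s$ rows of $Q^\top N$ are as small as desired.

Diagonalize $A'$ and $B'$ in this way, sort their diagonals, and transform $C'$ accordingly. Apply the second fact to the transformed $C'$. If $Q_r$ consists of the $r$ relevant columns of $Q$, take $U=Q_r$ and $V=C'^\top Q_r$. After changing the data by at most $\varepsilon/n$ in norm, we have a rational normal instance.

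Choose $t=O(\log(2r/\varepsilon))$ with $p_t2^{-t}\le\varepsilon$. In each block, apply the second fact to the corresponding rows of the matrix $(U\ \ V)$, which have rank at most $2r$. Project these rows onto the span of the relevant basis vectors, again changing $U,V$ by at most $\varepsilon/n$. The instance stays normal, and the spaces $\mathcal K_j$ now have rational orthonormal bases. By (2.2), all these changes cost $O(\varepsilon)$.

*Solution.* The reduced instance has order at most $n_t=(2r/\varepsilon)^{O(1)}$. Solve it by Lemma 4.3 with $\delta=2^{-t}$. This takes the stated time. By Lemma 4.5, the extended solution is optimal to within $O(\varepsilon)$. Undoing the changes of basis gives $X$. □

For QAP, the natural relaxation also keeps the row and column sums.

**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, the minimum of $f$ over $\{X\in\mathcal O_n:Xu=u\}$ can be computed to within $\varepsilon\mu$ in the same time. This includes $C=0$, with $r=1$.*

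**Proof.** We use the projection of [8]. Let the columns of $N$ be an orthonormal basis of $u^\perp$. The feasible points are $X=uu^\top/n+NYN^\top$ with $Y\in\mathcal O_{n-1}$. Up to a constant, the problem in $Y$ is (EP) with data

$$N^\top AN,\qquad N^\top BN,\qquad N^\top(Auu^\top B/n+C)N.$$

The linear term has rank at most $r+1$, and the new value of $\mu$ is at most $2\mu$. Replace $N$ by a sufficiently close rational matrix, which preserves the rank bound, and apply Theorem 4.1. □

**COROLLARY 4.2.** *For fixed rank of $C$ and any fixed $c>0$, the values of (EP) and (P) can be computed to within $L^{-c}\mu$ in time $2^{O(\log^9L)}$, with the implied constant depending on $c$ and the rank. Hence these approximation problems are not NP-hard, unless all of NP can be solved in quasi-polynomial time.*

Under the same complexity assumption, the rank one hardness result of [5] therefore cannot be strengthened to instances with polynomially bounded data and an inverse polynomial gap. The corollary says nothing about exact comparison of the optimal value with a threshold.

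## 5. A Lower Bound on the Running Time

ETH asserts that 3SAT with $N$ variables cannot be decided in deterministic time $2^{o(N)}$. By the sparsification lemma [9], the same then holds when $N$ also bounds the number of clauses. The standard reductions from 3SAT to the following *splitting problem* have linear size: given $m\le N$ three-element subsets of $\{1,\dots,N\}$, is there $s\in\{\pm1\}^N$ that is constant on none of them? So under ETH this problem has no $2^{o(N)}$ algorithm either.

### 5.1. Encoding Signs

**LEMMA 5.1.** *Let $\Xi=\operatorname{diag}(\xi)$ have distinct diagonal entries, and let $C$ have zero diagonal. Let $K\ge\max\{2,n\}$ bound all $|\xi_i|$, $|C_{ij}|$ and $|\xi_i-\xi_j|^{-1}$ for $i\ne j$. Define*

$$F_\lambda(X)=\operatorname{tr}\Xi^2-\operatorname{tr}\Xi X\Xi X^\top+2\lambda\operatorname{tr}CX^\top,\qquad E(s)=-\sum_{i<j}\frac{(C_{ij}s_j-C_{ji}s_i)^2}{(\xi_i-\xi_j)^2}.$$

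*Then, for $0<\lambda\le K^{-c_3}$,*

$$\Big|\min_{X\in\mathcal O_n}F_\lambda(X)-\lambda^2\min_{s\in\{\pm1\}^n}E(s)\Big|\le K^{c_3}\lambda^3.$$

**Proof.** On $\mathcal O_n$ we have

$$F_\lambda(X)=\tfrac12\sum_{i,j}(\xi_i-\xi_j)^2X_{ij}^2+2\lambda\sum_{i,j}C_{ij}X_{ij}.$$

Suppose that

$$X=(I+\Omega+R)\operatorname{diag}(s),\qquad\Omega^\top=-\Omega,\quad\|\Omega\|_F\le K^{O(1)}\lambda,\quad\|R\|_F\le K^{O(1)}\lambda^2.\tag{5.1}$$

Then, up to an error $K^{O(1)}\lambda^3$, the value $F_\lambda(X)$ equals

$$\sum_{i<j}\Big((\xi_i-\xi_j)^2\Omega_{ij}^2+2\lambda\Omega_{ij}(C_{ij}s_j-C_{ji}s_i)\Big).$$

The minimum of this expression over $\Omega$ is $\lambda^2E(s)$. For the minimizing $\Omega$, the matrix $X=e^\Omega\operatorname{diag}(s)$ has the form (5.1). This proves the upper bound.

For the lower bound, let $X$ minimize $F_\lambda$, and let $X_o$ be its off-diagonal part. From $F_\lambda(X)\le F_\lambda(I)=0$ we get $\|X_o\|_F\le4K^4\lambda$. Take $s_i=\operatorname{sign}X_{ii}$ and $M=X\operatorname{diag}(s)-I$. Since $1-|X_{ii}|\le\sum_{j\ne i}X_{ij}^2$, we have $\|M\|_F\le2\|X_o\|_F$. Orthogonality gives $M+M^\top=-M^\top M$. So (5.1) holds with $\Omega$ the skew-symmetric part of $M$. □

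### 5.2. Linear Terms of Rank Three

**THEOREM 5.1.** *Assume ETH. No deterministic algorithm computes the optimal value of (EP) to within $\varepsilon\mu$ in time*

$$2^{o\left((\log(1/\varepsilon)/\log\log(1/\varepsilon))^2\right)}L^{O(1)},$$

*even if $A=-B$ is diagonal and $\operatorname{rank}C\le3$. The same holds for (P). In particular, there is no algorithm polynomial in $L$ and $1/\varepsilon$.*

**Proof.** Take an instance of the splitting problem. Call a positive number *moderate* if it and its reciprocal are at most $2^{O(\sqrt N\log N)}$. We encode the instance using only moderate magnitudes and a moderate accuracy.

*Step 1: linear equations in signs.* Let $d=\lceil\sqrt N\rceil$. Divide the variables into groups $1,\dots,d$ of size at most $d$, and let $g(v)$ be the group of $v$. Choose distinct primes $\pi_v$ with $d+3<\pi_v\le N^{O(1)}$. Let $b_v$ be the product of the primes of the other variables in the group of $v$.

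Let $\Lambda_k$ be the product of the three primes of the $k$-th triple. By the Chinese remainder theorem there are distinct integers $z_k$, with $d<z_k\le N^{O(1)}$, such that

$$z_k\equiv g(v)\pmod{\pi_v}\qquad\text{for each $v$ in triple $k$}.$$

Define the moderate integers

$$\omega_k=\prod_{a=1}^d(z_k-a),\qquad h_{kv}=\frac{\omega_kb_v}{z_k-g(v)}.$$

Let $v$ be in triple $k$. Then $\pi_v$ divides $h_{kw}$ for every $w\ne v$. Indeed, it divides $b_w$ if $g(w)=g(v)$, and it divides $\omega_k/(z_k-g(w))$ otherwise. It does not divide $h_{kv}$, because $\pi_v>d$.

For triple $k$, say $\{v_1,v_2,v_3\}$, introduce new signs $p_1,p_2,p_3,w_*,w_0,\dots,w_J$, private to this triple. Impose the equation

$$\sum_vh_{kv}s_v-h_{kv_1}p_1-h_{kv_2}p_2+h_{kv_3}(p_1+p_2+p_3)+\frac{\Lambda_k}2\Big(w_*+\sum_{j=0}^J2^jw_j\Big)=0.\tag{5.2}$$

Here $J=O(\sqrt N\log N)$ is chosen with $2^J\ge(N+5)\max h_{kv}$. The last term ranges over the multiples $i\Lambda_k$ with $|i|\le2^J$. So the left side is always an integer, and the $w$'s can be chosen to satisfy (5.2) exactly when the other terms sum to a multiple of $\Lambda_k$.

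Reduce modulo the three primes, each of which is at least $5$. The condition becomes

$$p_1=s_{v_1},\qquad p_2=s_{v_2},\qquad s_{v_3}+p_1+p_2+p_3=0.$$

It can be met if and only if $s$ is not constant on the triple. Note also that every private sign has a nonzero coefficient in (5.2).

Divide the $k$-th equation by $\omega_k$, and write the system as $Hs=0$. From now on $s\in\{\pm1\}^\nu$ lists all $\nu=N^{O(1)}$ signs, with the original ones first. Put $\Delta=(\max_k\omega_k)^{-2}$. Then

$$\min_s\|Hs\|^2=0\ \text{ for a yes instance},\qquad\min_s\|Hs\|^2\ge\Delta\ \text{ otherwise}.\tag{5.3}$$

*Step 2: a Cauchy matrix.* Let $0<\eta\le1/4\nu$. For an original variable $i$, put $x_i=g(i)+i\eta$ and keep $b_i$. For a sign $i$ private to triple $k$, put

$$x_i=z_k-i\eta,\qquad b_i=i\eta H_{ki}.$$

The $x_i$ are positive. They are at distance at least $\eta$ from each other and from every $z_k$. Define

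$$\tilde H_{ki}=\frac{b_i}{z_k-x_i}.$$

The nonzero entry of each private column of $H$ is reproduced exactly. All other entries of $\tilde H-H$ are at most $\eta$ times a moderate number independent of $\eta$. Fix a moderate rational $\eta$ such that $\|\tilde Hs\|^2$ and $\|Hs\|^2$ differ by at most $\Delta/8$ for all $s$.

Let $G=\tilde H^\top\tilde H$, and put

$$a_i=b_i\Big(1+\frac m\eta+\sum_k\frac1{z_k-x_i}\Big).$$

The factor in parentheses is at least $1$, so $a_ib_i$ is positive and moderate. Partial fractions give

$$G_{ij}=\frac{a_ib_j}{x_i-x_j}+\frac{a_jb_i}{x_j-x_i}\qquad(i\ne j).\tag{5.4}$$

*Step 3: two copies of each sign.* Let $y_i=x_i+\zeta a_ib_i$, where $\zeta>0$ and $\zeta a_ib_i\le\eta/2$ for all $i$. For $s,s'\in\{\pm1\}^\nu$ define

$$\Phi(s,s')=\sum_{i,j}\frac{a_ib_js_is_j'}{x_i-y_j}=-\frac1\zeta\sum_is_is_i'+\sum_{i\ne j}\frac{a_ib_js_is_j'}{x_i-y_j}.$$

There is a moderate $R$, independent of $\zeta$, with two properties. The last sum is at most $R$ in absolute value, and it changes by at most $\zeta R$ when each $y_j$ is replaced by $x_j$. If $\zeta<1/R$, every minimizer of $\Phi$ therefore has $s'=s$. By (5.4), $2\Phi(s,s)$ is within $2\zeta R$ of

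$$-2\nu/\zeta-\operatorname{tr}G+\|\tilde Hs\|^2.$$

Fix a moderate rational $\zeta$ that meets these conditions and has $2\zeta R\le\Delta/8$.

*Step 4: the instance of (EP).* Let $\Xi=\operatorname{diag}(x_1,\dots,x_\nu,y_1,\dots,y_\nu)$ and

$$C_0=\begin{pmatrix}0&C_1\\uu^\top&0\end{pmatrix},\qquad(C_1)_{ij}=a_ib_j(x_i-y_j).$$

Then $\operatorname{rank}C_1\le2$, so $\operatorname{rank}C_0\le3$. Lemma 5.1 applies to $\Xi,C_0$ with a moderate $K$. Expanding the squares shows that its function $E$ is an explicit constant plus $2\Phi(s,s')$.

Choose a moderate rational $\lambda$ with $K^{c_3}\lambda\le\Delta/8$. Combining the three errors, we obtain a rational $\kappa$, computable in polynomial time, such that

$$\Big|\lambda^{-2}\min F_\lambda-\kappa-\min_s\|Hs\|^2\Big|\le3\Delta/8.$$

Take $A=\Xi$, $B=-\Xi$ and $C=\lambda C_0$, so that $f=F_\lambda-\operatorname{tr}\Xi^2$. By (5.3), the value of (EP) to within $\lambda^2\Delta/16$ decides the splitting problem. The data have size $L=N^{O(1)}$, and $\mu$ is moderate. So an accuracy $\varepsilon$ with $\log(1/\varepsilon)=\Theta(\sqrt N\log N)$ suffices. The excluded running time would then be $2^{o(N)}$, contrary to ETH.

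Finally, $\Xi\succ0$, so $f$ is concave. The extreme points of the feasible set of (P) are the orthogonal matrices [10, Lemma 3.1]. Hence (P) and (EP) have the same value on these instances. □

Under ETH, then, for each fixed rank bound $r\ge3$, the best exponent of $\log(1/\varepsilon)$ lies between $2$ and $9$. We have not determined it. Nor have we decided whether time polynomial in $L$ and $1/\varepsilon$ is possible for ranks one and two. The algorithm of Section 4 is a complexity result, and we make no claim about its practical efficiency.
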